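\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,parskip,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\mo}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\lbs}{lbs}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{Near-Optimal Block Decomposition for Sparse PCA}
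\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Block decomposition speeds up Sparse Principal Component Analysis (Sparse PCA) by running a solver on small principal submatrices of the covariance matrix. The existing framework finds the blocks by thresholding. It needs the input to be entrywise close to a block-diagonal matrix, and a perturbation of negligible spectral norm can defeat it at every threshold. We show how to choose blocks almost optimally for every input. Given a block size $b$ and a sparsity constant $k$, one semidefinite program yields blocks of size at most $2b$. Solving Sparse PCA inside them loses at most $\mo(\log\min\{k,b\})$ times the \emph{spectral-norm} distance from the input to the nearest permuted block-diagonal matrix with blocks of size at most $b$. The factor does not depend on the dimension, the entries may have any signs, and entrywise noise is tolerated at the same time. We also prove a converse: up to a factor $\mo(\log b)$ and a doubling of the block size, the value of the program is the loss that \emph{every} method with blocks of size $b$ must incur on some noisy version of the input. Finally, we sample in polynomial time a block-diagonal matrix, with blocks of size at most $2b$, whose expectation approximates the input within $\mo(\log^2 b)$ times the above spectral distance. This extends the reduction to many jointly optimized components with a common support or with disjoint supports.
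\end{abstract}

\section{Introduction}

Sparse PCA asks for a direction of maximum variance that uses at most $k$ of $d$ features. It is NP-hard \citep{magdon}, and the cost of exact solvers grows quickly with $d$. \citet{dzz} proposed a way to lower the dimension that works with any solver. They discard the entries of the covariance matrix $A$ of magnitude at most $\eps$, solve the problem on each connected component of what remains, and keep the best answer. The loss is at most $k\eps$, and their experiments show large speedups.

Their work raises a basic question: \emph{for which matrices can Sparse PCA be reduced to small blocks, and can the blocks be found whenever they exist?} Thresholding finds the best block-diagonal approximation in the entrywise norm. Variance, however, is also stable under perturbations of small spectral norm, with no factor $k$. Such perturbations can join all features into one component without changing the answer appreciably. The spectral norm is harder to work with because it depends on cancellations among signed entries, so the decision to separate two features cannot be made by looking at their covariance.

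In this paper we answer the question up to a logarithmic factor in the loss and a factor two in the block size. We solve a semidefinite program for a matrix $K$ that indicates, fractionally, which features belong together. We then threshold $K$ in place of $A$.

\textbf{Our contributions.}
\begin{itemize}[leftmargin=*]
\item We give a deterministic polynomial-time reduction to $d$ blocks of size at most $2b$. For \emph{every} decomposition $A=B+E+F$ in which $B$ is a permuted block-diagonal matrix with blocks of size at most $b$, the loss is
\[
\mo(\log\min\{k,b\})\cdot\bigl(\|E\|+k\|F\|_\infty\bigr),
\]
where $\|\cdot\|$ is the spectral norm and $\|\cdot\|_\infty$ the entrywise norm (Theorem~\ref{thm:main}). The algorithm is not given the decomposition. The setting of \citet{dzz} is $E=0$.

\item We characterize the matrices on which block methods work robustly. The \emph{hereditary loss} $h_b(A)$ is the largest loss caused by restricting to $b$ coordinates, over all versions of $A$ with multiplicative and additive noise on the features. No block method avoids it, whatever its runtime. Our program approximates it, and our loss is $\mo(h_b(A)\log b)$ on every input (Theorem~\ref{thm:her}).

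\item We give a randomized block-diagonalization with disjoint blocks whose expectation is an $\mo(\log^2b)$-approximation in spectral norm (Theorem~\ref{thm:part}).

\item We deduce a reduction for $r$ jointly optimized components, with loss $\mo(r\log^2b)(\|E\|+k\|F\|_\infty)$ (Theorem~\ref{thm:multi}). Several components were the open direction posed by \citet{dzz}. \citet{cheng} treated components extracted one at a time, under entrywise perturbations.
\end{itemize}

\textbf{Our techniques.}
Rounding arguments for graph partitioning bound the probability of separating each pair and sum over pairs. This fails for a signed matrix, since an entrywise bound destroys the cancellations that make its spectral norm small. We design roundings whose effect on $A$ is, up to a negligible error, an entrywise product of the relaxation's error with a positive semidefinite matrix. Such products preserve spectral bounds. A second, rarely used rounding step repairs oversized blocks and removes the dependence on $d$.

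\textbf{Paper organization.}
Section~\ref{sec:setting} sets up the problem and shows where thresholding fails. Section~\ref{sec:approach} presents the reduction and its optimality. Section~\ref{sec:ext} treats a statistical model, disjoint blocks and several components. Related work, including the sources of our tools, is in Appendix~\ref{app:related}. The proofs are in Appendix~\ref{app:proofs}.

\section{Problem setting and motivation}
\label{sec:setting}

For a symmetric matrix $A\in\R^{d\times d}$, the Sparse PCA problem is
\begin{equation}
\label{spca}\tag{SPCA}
\opt_k(A):=\max\{x^\top Ax:\ \|x\|=1,\ \|x\|_0\le k\}.
\end{equation}
Let $\lbs(B)$ be the largest block size of a symmetric matrix $B$, that is, the size of the largest connected component in the graph of its nonzero entries. The integers $k$ and $b$ always lie between $2$ and $d$.

\textbf{Motivating example.}
Let $d\ge 2k$ and $T=\{2,4,\dots,2k\}$. Let $E$ be the adjacency matrix of the path $1,2,\dots,d$, and put
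\[
A=2I+\mathbf 1_T\mathbf 1_T^\top+E .
\]
This matrix is positive semidefinite and $\opt_k(A)\ge k+2$. All its nonzero off-diagonal entries equal $1$. A threshold below $1$ leaves one block of size $d$. Any other threshold leaves singletons and returns the value $3$. Yet $A$ is within spectral distance $\|E\|\le2$ of a matrix with blocks of size at most $k$. Our algorithm returns a value of at least $k-\mo(\log k)$ using blocks of size at most $2k$.

The following distance accounts for both kinds of perturbation.

\begin{definition}[Distance to block-diagonal form]
\[
\Delta_{b,k}(A):=\min\bigl\{\|E\|+k\|F\|_\infty:\ A=B+E+F,\ \ B,E,F\text{ symmetric},\ \lbs(B)\le b\bigr\}.
\]
\end{definition}

It is at most the spectral distance from $A$ to $\{B:\lbs(B)\le b\}$. It is also at most $k\eps$ when $b$ is at least the $\eps$-intrinsic dimension of \citet{dzz}, the largest block size left by thresholding at $\eps$.

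\textbf{Additional notation.}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $\|A\|_\infty:=\max_{i,j}|A_{ij}|$, $A\circ B$ for the entrywise product, and $J$ for the all-ones matrix. A \emph{correlation matrix} is a positive semidefinite matrix with unit diagonal. The principal submatrix on $S\subseteq[d]$ is $A_S$. For a partition $P$ of $[d]$, the matrix $A^P$ is obtained by zeroing the entries between different parts, so $\|A^P\|\le\|A\|$. The letter $C$ denotes an absolute constant that may change between occurrences.

We count arithmetic operations on real numbers, including draws of Gaussian and uniform variables. Our two semidefinite programs are strictly feasible and can be restricted to bounded sets. For a tolerance $\delta>0$, a feasible point with objective within $\delta$ of the optimum can therefore be found in time polynomial in the input size and $\log(1/\delta)$. This is what ``polynomial time'' refers to below.

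\section{Our approach}
\label{sec:approach}

\subsection{Algorithm}

If the parts of $P$ have size at most $b$, then $A^P=A\circ J^P$, and $J^P$ belongs to the convex set
\[
\cK_b:=\Bigl\{K\succeq0:\ K_{ii}=1,\ K_{ij}\ge0,\ \textstyle\sum_{l}K_{il}\le b\ \text{ for all }i,j\Bigr\}.
\]
We optimize over this set:
\begin{equation}
\label{sdp1}\tag{SDP1}
\sigma_{b,k}(A):=\min_{K\in\cK_b,\ F=F^\top}\ \lmax(A-A\circ K-F)+k\|F\|_\infty .
\end{equation}
Given $K\in\cK_b$, call $i$ and $j$ \emph{near} if $K_{ij}\ge1/2$, and \emph{far} otherwise. The near pairs form the \emph{near graph}. The neighborhood
\[
N_i:=\{j:K_{ij}\ge1/2\}
\]
contains $i$ and has at most $2b$ elements. These neighborhoods are our blocks.

\begin{algorithm}[ht]
\caption{Sparse PCA via overlapping blocks}
\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} Matrix $A$, integers $k,b$, tolerance $\delta$, algorithm $\cA$ for \eqref{spca}
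\State Solve \eqref{sdp1} to tolerance $\delta$ and obtain $K$
\For{$i=1$ \textbf{to} $d$}
\State Run $\cA$ on $(A_{N_i},k)$ and pad the result with zeros to obtain $y_i\in\R^d$
\EndFor
\State \textbf{Return} the vector $y_i$ with the largest $y_i^\top Ay_i$
\end{algorithmic}
\end{algorithm}

A block with at most $k$ coordinates is solved by ordinary PCA.

\subsection{Approximation guarantees and computational speedups}
\label{sec:guarantees}

The main step replaces $K$ by a correlation matrix assembled from pieces that each live in one block. It is needed only in the analysis.

\begin{lemma}[Localization]
\label{lem:loc}
Let $A$ be symmetric, $b\ge2$ and $K\in\cK_b$, and suppose that $A-A\circ K\preceq\sigma I$. Then there is a correlation matrix $L=\sum_t z_tz_t^\top$, with each $z_t$ supported in some $N_c$, such that
\[
A-A\circ L\preceq C\sigma\log b\cdot I .
\]
\end{lemma}

The vectors $z_t$ cut any $x$ into pieces $z_t\circ x$. Each piece is as sparse as $x$ and lies in one block, and together the pieces retain almost all the variance of $x$. This gives the next bound.

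\begin{proposition}
\label{prop:cert}
Let $A$ be symmetric and $K\in\cK_b$, and suppose that $\opt_k(A-A\circ K)\le\sigma$. Then
\[
\opt_k(A)\le\max_{i}\opt_k(A_{N_i})+C\sigma\log\min\{k,b\}.
\]
\end{proposition}

Following \citet{dzz}, we say that $\cA$ has multiplicative factor $m(k,n)\ge1$ and additive error $a(k,n)\ge0$ if, on every positive semidefinite $n\times n$ matrix $M$, it returns a feasible vector of value at least $\opt_k(M)/m(k,n)-a(k,n)$. We write $g(k,n)$ for its runtime and take all three functions to be non-decreasing in $n$.

\begin{theorem}
\label{thm:main}
Every symmetric $A$ satisfies $\sigma_{b,k}(A)\le2\Delta_{b,k}(A)$. If $A$ is positive semidefinite, Algorithm~\ref{alg:main} returns a $k$-sparse unit vector $y$ with
\[
y^\top Ay\ \ge\ \frac{\opt_k(A)-C\,(\sigma_{b,k}(A)+\delta)\log\min\{k,b\}}{m(k,2b)}-a(k,2b).
\]
Its runtime is $d\cdot g(k,2b)$ plus a polynomial.
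\end{theorem}

\begin{remark}
Two cases run entirely in polynomial time. With the algorithm of \citet{chan} as $\cA$, the factor $\min\{\sqrt k,d^{1/3}\}$ becomes $\min\{\sqrt k,(2b)^{1/3}\}$. When $k\ge2b$, only eigenvector computations are needed. In particular, take $k=d$ and let $A$ be within spectral distance $\eta$ of some unknown $B$ with $\lbs(B)\le b$. We then find a $2b$-sparse unit vector of variance at least $\lmax(A)-\mo((\eta+\delta)\log b)$, with no eigengap assumption.
\end{remark}

\begin{remark}
\label{rmk:band}
The program also detects structure that is not block-diagonal. Let $A=B+E$, where $B$ has bandwidth $w$ under an unknown ordering, and let $b=\ell w$. Let $P_0$ cut this ordering into intervals of length $w$. Merge runs of $\ell$ intervals, with a uniformly random offset, to get a partition $P$, and put $K=\E J^P$. Adjacent intervals are separated with probability $1/\ell$, so $B-B\circ K=(B-B^{P_0})/\ell$. Hence $\sigma_{b,k}(A)\le2\|E\|+2\|B\|/\ell$.
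\end{remark}

\subsection{Near-optimality on every input}
\label{sec:her}

In view of Remark~\ref{rmk:band}, one may ask whether some further kind of structure helps block methods but is missed by \eqref{sdp1}. We show that no such structure is stable under noise on the features.

\begin{definition}[Hereditary loss]
Let $\cF(A):=\{A\circ R+D:\ R\text{ a correlation matrix},\ D\text{ diagonal}\}$. The hereditary loss of $A$ at block size $b$ is
\[
h_b(A):=\sup_{M\in\cF(A)}\bigl(\lmax(M)-\opt_b(M)\bigr).
\]
\end{definition}

Adding a multiple of $I$ does not change the difference, so one may take $D\succeq0$. Then $A\circ R+D$ has a statistical meaning. It is the covariance of $(\xi_iZ_i+\zeta_i)_{i\le d}$, where $Z,\xi,\zeta$ are independent, $Z$ and $\zeta$ are centered with covariances $A$ and $D$, and $\E\xi\xi^\top=R$.

A method that answers from inside a block of size $b$ obtains at most $\opt_b(M)$ on input $M$. Its worst loss over $M\in\cF(A)$ and all sparsity constants is therefore at least $h_b(A)$. This holds even if it examines all $\binom db$ blocks for each $M$.

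\begin{theorem}
\label{thm:her}
Every symmetric $A$ satisfies
\[
\sigma_{b,k}(A)\le\sigma_{b,d}(A)\le2h_b(A)
\qquad\text{and}\qquad
h_{2b}(A)\le C\,\sigma_{b,d}(A)\log b .
\]
Moreover, let $N_1,\dots,N_d$ be the blocks that Algorithm~\ref{alg:main} computes from $A$ with sparsity constant $d$. Then for all $k$ and all $M\in\cF(A)$,
\[
\max_i\opt_k(M_{N_i})\ge\opt_k(M)-C\,(h_b(A)+\delta)\log\min\{k,b\}.
\]
\end{theorem}

Thus one list of $d$ blocks, computed in polynomial time, competes with exhaustive search over all blocks of half the size.

\begin{remark}
\label{rmk:tight}
The logarithm in Proposition~\ref{prop:cert} is necessary. Let $n\ge4$ be a power of two, $k=d=2^n$ and $b=d/n$. Let $A$ be the adjacency matrix of the hypercube $\{\pm1\}^n$ and $K_{xy}=(x^\top y/n)^2$. Then $K\in\cK_b$ and $A-A\circ K=(1-(1-2/n)^2)A\preceq4I$. The logarithmic Sobolev inequality \citep{gross} states that $\operatorname{Ent}(f^2)\le\E[f\cdot(nI-A)f]$ under the uniform measure. With Jensen's inequality it gives $\lmax(A_S)\le n-\log(d/|S|)$. By Hoeffding's inequality $|N_x|\le2e^{-n/4}d$, so every block loses at least $n/4-\log2=\Omega(\log b)$. The same bound gives $h_{2b}(A)\ge\log(n/2)$, so the factor $\log b$ in Theorem~\ref{thm:her} cannot be replaced by a constant.
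\end{remark}

\section{Extensions}
\label{sec:ext}

\subsection{A statistical model}

As in Model~1 of \citet{dzz}, let $A=\widetilde A+E$ be positive semidefinite, where $\lbs(\widetilde A)\le b$ and the entries of $E$ on and above the diagonal are independent, centered and $\nu$-sub-Gaussian. With probability $1-\mo(1/d)$ we have $\|E\|\le C\nu\sqrt d$ and $\|E\|_\infty\le C\nu\sqrt{\log d}$ \citep{vershynin}. The quantity $\min\{\|E\|,k\|E\|_\infty\}$ bounds both $\Delta_{b,k}(A)$ and $|x^\top Ex|$ for $k$-sparse unit $x$. With an exact solver, Theorem~\ref{thm:main} thus gives
\[
y^\top\widetilde Ay\ge\opt_k(\widetilde A)-C\Bigl(\nu\min\bigl\{\sqrt d,\ k\sqrt{\log d}\bigr\}+\delta\Bigr)\log\min\{k,b\}.
\]
No estimate of the noise level is needed. The earlier bound has order $\nu k\sqrt{\log d}$, so ours is polynomially smaller when $k\ge d^{1/2+\Omega(1)}$. When $k$ is small, the earlier bound is better by a logarithm, and one can run both methods.

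\begin{remark}
One might hope to replace $k\|F\|_\infty$ in $\Delta_{b,k}$ by $\max_{|T|\le k}\|F_T\|$. The usual planted clique argument \citep{berthet,magdon} stands in the way. Let $k=b=\lfloor d^{1/3}\rfloor$, let $A$ be the $\pm1$ adjacency matrix of $G(d,1/2)$ with a planted $k$-clique, and let $B$ be the clique block. With high probability, all principal submatrices of $A-B$ of size $2k$ have norm $\mo(\sqrt{k\log d})$. The stronger guarantee would then produce a block with eigenvalue at least $k/2$. Without the clique, no block of size $2k$ has such an eigenvalue, so the clique would be detected in polynomial time.
\end{remark}

\subsection{Block-diagonalization in spectral norm}
\label{sec:part}

Vectors found in overlapping blocks need not be orthogonal. For several components we therefore want a partition, and we obtain it from a second program. Its unknowns are a number $\tau\ge0$, vectors $v_i$, and vectors $u_{ij}=-u_{ji}$. Writing $w_{ij}:=A_{ij}(v_i-v_j)-u_{ij}$, it reads
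\begin{equation}
\label{sdp2}\tag{SDP2}
\min\ \tau\quad\text{s.t.}\quad
K:=(\langle v_i,v_j\rangle)_{i,j}\in\cK_b,\quad
k^2\|u_{ij}\|^2\le\tau^2\ \ \forall i,j,\quad
\Bigl(\sum_i\langle w_{ij},w_{il}\rangle\Bigr)_{j,l}\preceq\tau^2I .
\end{equation}
This is a semidefinite program in $\tau^2$ and the Gram matrix of all the vectors.

\begin{algorithm}[ht]
\caption{Randomized block-diagonalization}
\label{alg:part}
\begin{algorithmic}[1]
\State \textbf{Input:} Symmetric matrix $A$, integers $k,b$, tolerance $\delta$
\State Solve \eqref{sdp2} to tolerance $\delta$, and take $v_1,\dots,v_d\in\R^d$ with Gram matrix $K$
\State Let $p_i$ be the density of $N(\beta v_i,I)$, where $\beta^2=8\log(2b^4)$
\While{some index has no label}
\State Draw $z$ with density $\frac1d\sum_cp_c$, and then $t$ uniformly from $(0,\sum_cp_c(z))$
\State Give one new label to all unlabeled $i$ with $t<p_i(z)$
\EndWhile
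\State Split each label class into the connected components of the near graph induced on it
\State Draw $\omega$ uniformly from $(0,1)$, and let $c(i):=\min\{c:\|v_i-v_c\|\le\omega\}$
\State Split each component of size greater than $2b$ according to the value of $c(i)$
\State \textbf{Return} the resulting partition $P$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:part}
Algorithm~\ref{alg:part} runs in expected polynomial time. All parts of $P$ have size at most $2b$, and
\[
\max_{|T|\le k}\bigl\|(A-\E A^P)_T\bigr\|\le C\,(\Delta_{b,k}(A)+\delta)\log^2b .
\]
In particular, for $k=d$,
\[
\|A-\E A^P\|\le C\log^2b\cdot\Bigl(\min_{\lbs(B)\le b}\|A-B\|+\delta\Bigr).
\]
\end{theorem}

The expectation is inside the norm, and a single $A^P$ need not be close to $A$. This suffices for Sparse PCA because the variance of a fixed solution is linear in the matrix.

\subsection{Multiple principal components}
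\label{sec:multi}

Let $1\le r\le k$. We maximize $\tr(X^\top AX)$ over $X\in\R^{d\times r}$ with $X^\top X=I$, under either of two standard constraints:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \emph{Common support} \citep{dey}: $X$ has at most $k$ nonzero rows.
\item \emph{Disjoint supports} \citep{asteris}: the columns have disjoint supports, each of size at most $k/r$.
\end{enumerate}
In either case, let $\opt_{k,r}(A)$ be the optimal value.

\begin{theorem}
\label{thm:multi}
For both problems there is a randomized algorithm that returns a feasible $X$ with
\[
\E\,\tr(X^\top AX)\ge\opt_{k,r}(A)-C\,r\,(\Delta_{b,k}(A)+\delta)\log^2b .
\]
It makes at most $kr\lceil d/b\rceil$ calls to an exact solver in dimension at most $2b$, and otherwise runs in expected polynomial time. For $r=1$, it needs only $\lceil d/b\rceil$ calls.
\end{theorem}

The loss is nonnegative. By Markov's inequality, the best of $n$ runs loses at most twice the stated amount with probability at least $1-2^{-n}$.

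\begin{remark}
A third formulation asks only that the columns be orthonormal and individually sparse \citep{dz26}. It does not decompose even for block-diagonal input. In $\R^7$, let $f_i=(e_{2i-1}+e_{2i})/\sqrt2$ for $i=1,2,3$, and let $\Pi$ project onto the plane $V$ spanned by the differences $f_i-f_j$. The matrix $A=\Pi+\frac12e_7e_7^\top$ has blocks $[6]$ and $\{7\}$. The three vectors $(f_i-f_{i+1}+e_7)/\sqrt3$, with $f_4:=f_1$, are orthonormal and $5$-sparse, and have total variance $5/2$. Reaching $5/2$ with each vector inside a block requires two orthogonal $5$-sparse vectors in $V$. But every $5$-sparse vector in $V$ is a multiple of some $f_i-f_j$, and no two of these are orthogonal.
\end{remark}

\section{Discussion}

We have shown that closeness to block-diagonal form in spectral norm is enough to reduce Sparse PCA to small blocks, and that one semidefinite program determines the hereditary loss of block methods up to a logarithm and a doubling of the block size.

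The results are theoretical. We ran no experiments, and generic solvers for our programs cost far more than the $\mo(d^2)$ operations of thresholding. A fast solver for \eqref{sdp1} is therefore the main practical question. Two theoretical questions also remain. Remark~\ref{rmk:tight} limits our program and rounding, but we do not know whether every polynomial-time reduction must lose an unbounded factor. We also do not know whether $\log^2b$ in Theorem~\ref{thm:part} can be lowered to $\log b$.

\appendix

\section{Additional related work}
\label{app:related}

The closest work is \citet{dzz} and its extension by \citet{cheng}. Both choose blocks by thresholding $A$. \citet{ip} also use the graph of large entries. They search neighborhoods of size $k^{\mo(\log k)}$ to obtain constant-factor certificates with relaxed witnesses. \citet{kumar} give fast algorithms when the leading eigenvector is sparse and there is an eigengap. \citet{dz25} and \citet{cifuentes} study semidefinite relaxations of the solution $xx^\top$, whereas our programs relax the partition. We know of no earlier polynomial-time reduction to blocks of size $\mo(b)$ whose loss is controlled by the spectral distance to block-diagonal form.

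The closest rounding result is due to \citet{rst}. They use a semidefinite program and truncated Gaussian projections to give a bicriteria $\mo(\log(d/b))$-approximation for the smallest $b$-sparse eigenvalue of a graph Laplacian or a diagonally dominant matrix. The first step of Lemma~\ref{lem:loc} borrows their truncation idea. Our lemma applies to arbitrary symmetric matrices, gives a matrix inequality, and does not depend on $d$. Size constraints like those in $\cK_b$ are common in graph partitioning with nonnegative weights \citep{minmax}.

Splitting a vector by a quadratic partition of unity is the IMS localization method \citep{simon}. Its link with positive definite kernels appears in work on operator norm localization \citep{sako}, where the underlying geometry is given rather than computed. The hereditary benchmark is modeled on algorithmic discrepancy theory \citep{bansal}, and Theorem~\ref{thm:her} uses the factor-width cone of \citet{boman}. Algorithm~\ref{alg:part} combines correlated sampling \citep{kt}, used with shifted Gaussians by \citet{barak}, and ball carving with a random radius \citep{ckr}. Its analysis uses the logarithmic bound for triangular truncation \citep{kp}, whose short proof we include.

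\section{Deferred proofs}
\label{app:proofs}

We use two consequences of the Schur product theorem. First, let $M$ be symmetric and let $H\succeq0$ have all diagonal entries equal to $h$. If $M\preceq\sigma I$, then $(\sigma I-M)\circ H\succeq0$. Therefore
\begin{equation}
\label{eq:schur}
M\preceq\sigma I\ \Longrightarrow\ M\circ H\preceq h\sigma I,
\qquad\text{and}\qquad
\|M\circ H\|\le h\|M\| .
\end{equation}
Second, the entrywise powers $K^{\circ t}$ of a correlation matrix are correlation matrices, with $K^{\circ0}=J$. So $A-A\circ K\preceq\sigma I$ implies
\begin{equation}
\label{eq:power}
A-A\circ K^{\circ n}=\sum_{t=0}^{n-1}(A-A\circ K)\circ K^{\circ t}\preceq n\sigma I .
\end{equation}

We also use one property of the near graph of $K\in\cK_b$. Let $\partial_i:=\bigl(\bigcup_{c\in N_i}N_c\bigr)\setminus N_i$. This set has at most $4b^2$ elements, all far from $i$. By following a path from $i$ until it first leaves $N_i$, we see that
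\begin{equation}
\label{eq:exit}
\text{every connected set that contains $i$ and is not contained in $N_i$ meets $\partial_i$.}
\end{equation}

\subsection{Proofs in Section~\ref{sec:guarantees}}

\begin{proof}[Proof of Lemma~\ref{lem:loc}]
The matrix $\sigma I-(A-A\circ K)$ is positive semidefinite with diagonal entries $\sigma$. Hence $\sigma\ge0$ and
\begin{equation}
\label{eq:entry}
|A_{ij}|(1-K_{ij})\le\sigma\qquad\text{for all }i,j .
\end{equation}

\emph{Step 1: a Gaussian cutoff.}
Let $\xi\sim N(0,K)$, let $\theta\ge2$ be chosen below, and define
\[
f(t):=\sign(t)\min\{1,\theta(|t|-\theta)_+\},\qquad
\alpha:=\E f(\xi_1)^2,\qquad
G_{ij}:=\frac{\E f(\xi_i)f(\xi_j)}{\alpha}.
\]
With $\phi$ the standard normal density,
\[
\alpha\ge\prob\Bigl(\theta+\tfrac1\theta\le|\xi_1|\le\theta+\tfrac2\theta\Bigr)\ge\frac{2e^{-3}\phi(\theta)}{\theta},
\qquad
\E f'(\xi_1)^2=\theta^2\,\prob\Bigl(\theta<|\xi_1|<\theta+\tfrac1\theta\Bigr)\le2\theta\phi(\theta).
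\]
Let $a_n$ be the coefficients of $f$ in the orthonormal Hermite basis, and $q_n:=a_n^2/\alpha$. Then $\sum_nq_n=1$, and $q_0=0$ because $f$ is odd. The standard Hermite identities give
\[
G_{ij}=\sum_{n\ge1}q_nK_{ij}^n,\qquad
\sum_{n\ge1}nq_n=\frac{\E f'(\xi_1)^2}{\alpha}\le e^3\theta^2 .
\]
Averaging \eqref{eq:power} with weights $q_n$ yields
\begin{equation}
\label{eq:G}
A-A\circ G\preceq e^3\theta^2\sigma I .
\end{equation}

Let $\zeta,\zeta'$ be jointly Gaussian standard normal variables with correlation in $[0,1/2]$. If both exceed $\theta$ in absolute value, then one of $\zeta\pm\zeta'$ exceeds $2\theta$ in absolute value. These have variance at most $3$, so
\begin{equation}
\label{eq:joint}
\prob(|\zeta|>\theta,\ |\zeta'|>\theta)\le4e^{-2\theta^2/3}=:\alpha\gamma .
\end{equation}
The lower bound on $\alpha$ gives $\gamma\le C\theta e^{-\theta^2/6}$. We fix $\theta\ge2$ with $\theta^2\le C\log b$ and $\gamma\le1/(140b^4)$.

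Since $|f|\le1$, applying \eqref{eq:joint} at correlation $1/2$ gives $\sum_nq_n2^{-n}\le\gamma$. For $t\in[0,1/2]$ and $n\ge1$ we have $t^n\le2t\cdot2^{-n}$. Therefore
\begin{equation}
\label{eq:Gfar}
0\le G_{ij}\le2\gamma K_{ij}\qquad\text{for far }i,j .
\end{equation}

\emph{Step 2: a partition of unity for repairs.}
Define $\omega_i\in\R^d$ by $\omega_i(c):=(2K_{ic}-1)_+$. It is supported in $N_i$, and $\|\omega_i\|\ge\omega_i(i)=1$. Put $\psi_c(i):=\omega_i(c)/\|\omega_i\|$ and $\Psi:=\sum_c\psi_c\psi_c^\top$. Each $\psi_c$ is supported in $N_c$, and $\Psi$ is a correlation matrix.

Viewing $K$ as a Gram matrix of unit vectors gives $|K_{ic}-K_{jc}|^2\le2(1-K_{ij})$. The vector $\omega_i-\omega_j$ has at most $4b$ nonzero entries, so $\|\omega_i-\omega_j\|^2\le32b(1-K_{ij})$. Normalizing $\omega_i$ is the same as projecting it onto the unit ball, which is a $1$-Lipschitz map. Hence
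\begin{equation}
\label{eq:Psi}
0\le1-\Psi_{ij}=\frac12\Bigl\|\frac{\omega_i}{\|\omega_i\|}-\frac{\omega_j}{\|\omega_j\|}\Bigr\|^2\le16b(1-K_{ij}).
\end{equation}

\emph{Step 3: the matrix $L$.}
Let $U:=\{i:|\xi_i|>\theta\}$, and consider the connected components $S$ of the near graph induced on $U$. Call $S$ \emph{good} if it is contained in some $N_c$, and \emph{bad} otherwise. Let $z_S$ have entries $f(\xi_i)$ for $i\in S$ and zero elsewhere. Define
\[
H:=\sum_{S\text{ good}}z_Sz_S^\top+\sum_{S\text{ bad}}\sum_c(z_S\circ\psi_c)(z_S\circ\psi_c)^\top,
\qquad L:=\frac{\E H}{\alpha}.
\]
We have $H_{ii}=f(\xi_i)^2$, so $L_{ii}=1$. Assign each rank-one term to the first $c$ such that $N_c$ contains its support. This writes $H$, and hence $L$, as a sum over $c$ of positive semidefinite matrices supported on $N_c\times N_c$. Their spectral decompositions give $L$ the required form.

\emph{Step 4: comparing $L$ with $G$.}
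The diagonals agree. Let $i\ne j$ be near. If both lie in $U$, they lie in the same component. Thus $H_{ij}=f(\xi_i)f(\xi_j)$, except when $i$ lies in a bad component, in which case $H_{ij}=f(\xi_i)f(\xi_j)\Psi_{ij}$. By \eqref{eq:exit} and \eqref{eq:joint}, the exception has probability at most $4b^2\alpha\gamma$. Using \eqref{eq:Psi} and \eqref{eq:entry},
\[
|A_{ij}|\,|L_{ij}-G_{ij}|\le|A_{ij}|\cdot4b^2\gamma\cdot16b(1-K_{ij})\le64b^3\gamma\sigma .
\]
Now let $i,j$ be far. Then $|A_{ij}|\le2\sigma$ by \eqref{eq:entry}. Since $|H_{ij}|\le\mathbf 1\{i,j\in U\}$, we have $|L_{ij}|\le\gamma$ by \eqref{eq:joint}. Moreover $L_{ij}=0$ unless $i$ and $j$ lie in a common $N_c$, which requires $j\in\partial_i$. By \eqref{eq:Gfar}, the sum of $|G_{ij}|$ over all $j$ far from $i$ is at most $2b\gamma$. Altogether, for every $i$,
\[
\sum_j|A_{ij}|\,|L_{ij}-G_{ij}|\le2b\cdot64b^3\gamma\sigma+2\sigma(4b^2\gamma+2b\gamma)\le140b^4\gamma\sigma\le\sigma .
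\]
The spectral norm of a symmetric matrix is at most its largest absolute row sum, so $\|A\circ(L-G)\|\le\sigma$. With \eqref{eq:G}, we obtain $A-A\circ L\preceq(e^3\theta^2+1)\sigma I\preceq C\sigma\log b\cdot I$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cert}]
Let $T$ be the support of an optimal solution $x$ of \eqref{spca}, and regard $x$ as a vector in $\R^T$. Put $s:=\min\{k,b\}$. The entries of $K$ are at most $1$, so $K_T\in\cK_s$, and its neighborhoods are the sets $N_c\cap T$ for $c\in T$. By assumption $A_T-A_T\circ K_T\preceq\sigma I$. Apply Lemma~\ref{lem:loc} to $A_T$ and $K_T$, with $s$ in place of $b$, to get $L=\sum_tz_tz_t^\top$.

Each $z_t\circ x$ is $k$-sparse and supported in some $N_c$. Since $L$ has unit diagonal, $\sum_t\|z_t\circ x\|^2=1$. Hence
\[
\opt_k(A)-C\sigma\log s\le x^\top(A_T\circ L)x=\sum_t(z_t\circ x)^\top A_T(z_t\circ x)\le\max_c\opt_k(A_{N_c}).\qedhere
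\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $A=B+E+F$ attain $\Delta_{b,k}(A)$, and let $P$ be the partition into the blocks of $B$. Then $J^P\in\cK_b$ and
\[
A-A\circ J^P=(E-E^P)+(F-F^P).
\]
The point $(J^P,F-F^P)$ has objective at most $2\|E\|+k\|F\|_\infty$ in \eqref{sdp1}. This proves the first claim.

Now let $(K,F')$ be the point found by the algorithm. A $k$-sparse unit vector satisfies $|x^\top F'x|\le\|F'\|_\infty\|x\|_1^2\le k\|F'\|_\infty$. Therefore
\begin{equation}
\label{eq:obj}
\opt_k(A-A\circ K)\le\lmax(A-A\circ K-F')+k\|F'\|_\infty\le\sigma_{b,k}(A)+\delta .
\end{equation}
By Proposition~\ref{prop:cert}, some $i$ has $\opt_k(A_{N_i})\ge\opt_k(A)-C(\sigma_{b,k}(A)+\delta)\log\min\{k,b\}$. Since $|N_i|\le2b$ and $\opt_k(A_{N_i})\ge0$, the vector $y_i$ has value at least $\opt_k(A_{N_i})/m(k,2b)-a(k,2b)$. This gives the guarantee. The algorithm calls $\cA$ once per block, which gives the runtime.
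\end{proof}

\subsection{Proofs in Section~\ref{sec:her}}

\begin{proof}[Proof of Theorem~\ref{thm:her}]
Since $\|F\|\le d\|F\|_\infty$, we may take $F=0$ in \eqref{sdp1} when $k=d$. Thus
\[
\sigma_{b,d}(A)=\min_{K\in\cK_b}\lmax(A-A\circ K)\ge\sigma_{b,k}(A).
\]

\emph{The bound $\sigma_{b,d}(A)\le2h_b(A)$.}
Consider the convex cone generated by the matrices $zz^\top$ with $\|z\|_0\le b$. It is closed, because it has a compact base of trace-one matrices. Its dual cone is $\{M:\opt_b(-M)\le0\}$. Let $\cL$ be the set of its elements with unit diagonal. This set is compact and convex, and contains $I$. Conic duality gives, for every symmetric $W$,
\begin{equation}
\label{eq:dual}
\max_{L\in\cL}\langle W,L\rangle=\inf\{\tr Z:\ Z\text{ diagonal},\ \opt_b(W-Z)\le0\}.
\end{equation}
There is no duality gap, since a large multiple of $I$ is strictly feasible on the right.

Fix $X\succ0$ with trace one. Write $X=YRY$, where $R$ is a correlation matrix and $Y$ is diagonal with entries $y_i=\sqrt{X_{ii}}>0$. Then $\|y\|=1$. Take $W=A\circ X$, let $Z$ be feasible in \eqref{eq:dual}, and set
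\[
M:=Y^{-1}(W-Z)Y^{-1}=A\circ R-Y^{-1}ZY^{-1}\in\cF(A).
\]
Diagonal scaling preserves supports, so $\opt_b(M)\le0$. Hence $\lmax(M)\le h_b(A)$, and
\[
\langle A,X\rangle-\tr Z=\mathbf 1^\top(W-Z)\mathbf 1=y^\top My\le h_b(A).
\]
This holds for every feasible $Z$. Since $\langle W,L\rangle=\langle A\circ L,X\rangle$, equation \eqref{eq:dual} gives
\[
\min_{L\in\cL}\langle A-A\circ L,X\rangle\le h_b(A).
\]
By continuity, the same is true for all $X\succeq0$ of trace one. The minimax theorem now provides a single $L\in\cL$ with $A-A\circ L\preceq h_b(A)I$.

Write $L=\sum_tz_tz_t^\top$ with $\|z_t\|_0\le b$. By the Cauchy--Schwarz inequality, $x^\top Lx\le b\sum_t\|z_t\circ x\|^2=b\|x\|^2$ for all $x$. Thus $0\preceq L\preceq bI$, and $\sum_jL_{ij}^2=(L^2)_{ii}\le bL_{ii}=b$. It follows that $K:=L\circ L$ lies in $\cK_b$. By \eqref{eq:power}, $A-A\circ K\preceq2h_b(A)I$.

\emph{The remaining claims.}
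Let $K\in\cK_b$ satisfy $A-A\circ K\preceq\sigma I$. For $M=A\circ R+D\in\cF(A)$, inequality \eqref{eq:schur} gives
\[
M-M\circ K=(A-A\circ K)\circ R\preceq\sigma I .
\]
By Proposition~\ref{prop:cert}, for every $k$,
\[
\opt_k(M)\le\max_i\opt_k(M_{N_i})+C\sigma\log\min\{k,b\}.
\]
Take $\sigma=\sigma_{b,d}(A)$ and $k=d$. Since $\lmax(M_{N_i})\le\opt_{2b}(M)$, we get $h_{2b}(A)\le C\sigma_{b,d}(A)\log b$. For the matrix $K$ computed by the algorithm, \eqref{eq:obj} allows $\sigma=2h_b(A)+\delta$. This gives the last claim.
\end{proof}

\subsection{Proofs in Section~\ref{sec:part}}

For a feasible point of \eqref{sdp2}, let $\rho$ be the matrix of distances $\rho_{ij}:=\|v_i-v_j\|$. A pair is near exactly when $\rho_{ij}\le1$. The last constraint of \eqref{sdp2} says that
\begin{equation}
\label{eq:w}
\sum_i\Bigl\|\sum_jw_{ij}y_j\Bigr\|^2\le\tau^2\|y\|^2\qquad\text{for all }y\in\R^d .
\end{equation}

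We use the following bound for matrix Gaussian series \citep[Theorem~4.1.1]{tropp}. Let $M_a$ be finitely many $n\times n$ matrices with $\|\sum_aM_a^\top M_a\|\le v$ and $\|\sum_aM_aM_a^\top\|\le v$, and let $\zeta_a$ be independent standard normal variables. Then
\begin{equation}
\label{eq:tropp}
\E\Bigl\|\sum_a\zeta_aM_a\Bigr\|\le\sqrt{2v\log(2n)} .
\end{equation}

\begin{lemma}
\label{lem:dist}
Every feasible point of \eqref{sdp2} satisfies $|A_{ij}|\rho_{ij}\le2\tau$ for all $i,j$. If $|S|\le\min\{k,b\}$, then $\|(A\circ\rho)_S\|\le C\tau\log^{3/2}b$.
\end{lemma}

\begin{proof}
Taking $y=e_j$ in \eqref{eq:w} gives $\|w_{ij}\|\le\tau$. Since $\|u_{ij}\|\le\tau/k$, the first claim follows.

For each coordinate $a$ of the vectors $v_i$, let $M_a$ be the antisymmetric $S\times S$ matrix with entries $A_{ij}(v_i(a)-v_j(a))$. For $y\in\R^S$, the triangle inequality and \eqref{eq:w} give
\[
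\Bigl(\sum_a\|M_ay\|^2\Bigr)^{1/2}
=\Bigl(\sum_{i\in S}\Bigl\|\sum_{j\in S}(w_{ij}+u_{ij})y_j\Bigr\|^2\Bigr)^{1/2}
\le\tau\|y\|+\frac\tau k\sqrt{|S|}\,\|y\|_1\le2\tau\|y\| .
\]
So $\sum_aM_aM_a^\top=\sum_aM_a^\top M_a\preceq4\tau^2I$. Let $\zeta$ be a standard Gaussian vector and $\xi_i:=\langle\zeta,v_i\rangle$. The matrix $M:=\sum_a\zeta_aM_a$ has entries $A_{ij}(\xi_i-\xi_j)$, and \eqref{eq:tropp} gives $\E\|M\|\le2\tau\sqrt{2\log(2b)}$.

Let $M'$ be the $S\times S$ matrix with entries $A_{ij}|\xi_i-\xi_j|$. Rank the elements of $S$ from $0$ to $|S|-1$ by increasing $\xi_i$, breaking ties arbitrarily, and write the ranks with $\ell=\lceil\log_2b\rceil$ binary digits. Let $P_t$ partition $S$ according to the leading $t-1$ digits, and let $D_t$ be the diagonal matrix of $t$-th digits. Then
\[
M'=\sum_{t=1}^{\ell}\bigl(D_tM^{P_t}-M^{P_t}D_t\bigr).
\]
Indeed, entry $(i,j)$ receives a contribution only from the first digit at which the two ranks differ. That contribution is $M_{ij}$ if $i$ has the larger rank, and $-M_{ij}$ otherwise. Hence $\|M'\|\le2\ell\|M\|$. Finally, $\E M'=\sqrt{2/\pi}\,(A\circ\rho)_S$ and $\|\E M'\|\le\E\|M'\|$, which proves the second claim.
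\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:part}]
Let $A=B+E+F$ attain $\Delta:=\Delta_{b,k}(A)$, and let $P^\star$ be the partition into the blocks of $B$.

\emph{Step 1: the value of the program.}
Assign orthonormal vectors to the parts of $P^\star$, and let $v_i$ be the vector of the part containing $i$. Put $u_{ij}=F_{ij}(v_i-v_j)$, so that $k\|u_{ij}\|\le2k\|F\|_\infty$. Since $B_{ij}(v_i-v_j)=0$, we have $w_{ij}=E_{ij}(v_i-v_j)$ and
\[
\sum_jw_{ij}y_j=(Ey)_i\,v_i-\sum_jE_{ij}\,(y_jv_j).
\]
Each of the two terms, viewed as a family of vectors indexed by $i$, has Euclidean norm at most $\|E\|\|y\|$. So $\tau=2\Delta$ is feasible. From now on, $v_i$ and $\tau$ refer to the computed solution, for which $\tau\le2\Delta+\delta$.

\emph{Step 2: part sizes and runtime.}
The index $c(i)$ is defined because $c=i$ qualifies, and $i\in N_{c(i)}$ because $\omega<1$. So every part has size at most $2b$. The points $(z,t)$ are independent and uniform in the region under the graph of $\sum_cp_c$, which has volume $d$. Index $i$ is labeled by the first point in $\Omega_i:=\{(z,t):0<t<p_i(z)\}$, which has volume $1$. The loop therefore runs $\mo(d\log d)$ times in expectation.

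\emph{Step 3: the labels.}
Let $Q_{ij}$ be the probability that $i$ and $j$ receive different labels. The total variation distance between $p_i$ and $p_j$ is
\[
V_{ij}=\prob\bigl(|N(0,1)|\le\beta\rho_{ij}/2\bigr)=\rho_{ij}H_{ij},
\qquad
H_{ij}:=\frac{\beta}{\sqrt{2\pi}}\int_0^1e^{-\beta^2\rho_{ij}^2t^2/8}\,dt .
\]
The matrix $H$ is a positive mixture of Gaussian kernels. It is thus positive semidefinite, with diagonal entries $\beta/\sqrt{2\pi}$. The labels of $i$ and $j$ agree exactly when the first point in $\Omega_i\cup\Omega_j$ lies in $\Omega_i\cap\Omega_j$. Therefore $1-Q_{ij}=(1-V_{ij})/(1+V_{ij})$, which rearranges to $Q_{ij}=V_{ij}(2-Q_{ij})$. In matrix form,
\[
Q=\rho\circ H\circ(2J-Q).
\]
The matrix $J-Q$ is the expectation of $J^{P_1}$, where $P_1$ is the partition by labels, so it is a correlation matrix. Hence $2J-Q$ is positive semidefinite with diagonal entries $2$. By \eqref{eq:schur} and Lemma~\ref{lem:dist}, every $S$ with $|S|\le\min\{k,b\}$ satisfies
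\begin{equation}
\label{eq:Q}
\|(A\circ Q)_S\|\le\frac{2\beta}{\sqrt{2\pi}}\,\|(A\circ\rho)_S\|\le C\tau\log^2b .
\end{equation}
A far pair has $\rho_{ij}>1$, so it shares a label with probability at most $1-V_{ij}\le2e^{-\beta^2/8}=b^{-4}$.

\emph{Step 4: the later splits.}
Let $Q'_{ij}$ be the probability that $P$ separates $i$ and $j$. Then $A-\E A^P=A\circ Q'$. We claim that
\[
0\le Q'_{ij}-Q_{ij}\le16\rho_{ij}/b .
\]
The lower bound holds because $P$ refines $P_1$. For a far pair, the difference is at most $b^{-4}$, which suffices. A near pair with equal labels lies in one component. It is separated only if that component has size greater than $2b$ and $c(i)\ne c(j)$. By \eqref{eq:exit}, the component of $i$ has size greater than $2b$ with probability at most $4b^2\cdot b^{-4}$. The event $c(i)\ne c(j)$ depends only on $\omega$, and requires $\omega$ to lie between $\rho_{ic}$ and $\rho_{jc}$ for some $c\in N_i\cup N_j$. Its probability is at most $4b\rho_{ij}$. The two events are independent, so the claim follows.

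By Lemma~\ref{lem:dist}, every entry of $A\circ(Q'-Q)$ has magnitude at most $32\tau/b$. Together with \eqref{eq:Q}, this gives
\begin{equation}
\label{eq:Qprime}
\|(A\circ Q')_S\|\le C\tau\log^2b\qquad\text{whenever }|S|\le\min\{k,b\}.
\end{equation}

\emph{Step 5: arbitrary supports.}
Let $|T|\le k$, and write
\[
A\circ Q'=A^{P^\star}\circ Q'+(A-A^{P^\star})\circ Q' .
\]
On $T$, the first term is block-diagonal. Its blocks are the matrices $(A\circ Q')_S$, where $S$ is the intersection of $T$ with a part of $P^\star$, so \eqref{eq:Qprime} bounds its norm. For the second term, $\|(A-A^{P^\star})_T\|\le2\|E\|+k\|F\|_\infty\le2\Delta$. Since $J-Q'=\E J^P$ is a correlation matrix, \eqref{eq:schur} shows that the entrywise product with $Q'$ at most doubles this norm. Altogether,
\[
\|(A-\E A^P)_T\|\le C\tau\log^2b+4\Delta\le C(\Delta+\delta)\log^2b .\qedhere
\]
\end{proof}

\subsection{Proofs in Section~\ref{sec:multi}}

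\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Draw $P$ with Algorithm~\ref{alg:part}. Call a feasible $X$ \emph{aligned} with $P$ if each of its columns is supported in a single part. An aligned $X$ satisfies $\tr(X^\top AX)=\tr(X^\top A^PX)$.

Let $X^\star$ be optimal for $A$, and let $T$ be its set of nonzero rows, so that $|T|\le k$. We claim that some aligned $X$ has
\begin{equation}
\label{eq:aligned}
\tr(X^\top A^PX)\ge\tr\bigl((X^\star)^\top A^PX^\star\bigr).
\end{equation}
For a common support, the block-diagonal matrix $(A^P)_T$ has an orthonormal eigenbasis in which each vector lies in one part. Its top $r$ vectors satisfy \eqref{eq:aligned} by Ky Fan's maximum principle. For disjoint supports, let $x$ be a column of $X^\star$. The value $x^\top A^Px$ is a convex combination of the values of the normalized nonzero restrictions of $x$ to the parts. Replace each column by its best restriction. Supports only shrink, so the result is feasible and satisfies \eqref{eq:aligned}.

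Since $X^\star$ has $r$ unit columns supported in $T$, Theorem~\ref{thm:part} gives
\[
\E\,\tr\bigl((X^\star)^\top A^PX^\star\bigr)\ge\opt_{k,r}(A)-r\,\|(A-\E A^P)_T\|\ge\opt_{k,r}(A)-Cr(\Delta_{b,k}(A)+\delta)\log^2b .
\]

It remains to compute a solution at least as good as every aligned one. While two parts have size at most $b$, merge them. This only enlarges the set of aligned solutions, and it leaves at most $\lceil d/b\rceil$ parts, each of size at most $2b$.

For a common support, solve the problem on $A_S$ for each part $S$, with $r'$ components and $k'$ rows, for all $1\le r'\le r$ and $r'\le k'\le\min\{k,|S|\}$. Columns in different parts are automatically orthogonal. The best aligned solution is therefore found by choosing one pair $(r',k')$ per part, with $(0,0)$ allowed, so that the $r'$ sum to $r$ and the $k'$ sum to at most $k$. A dynamic program over the parts does this in polynomial time. For disjoint supports, the limit on each column stays at $k/r$ and only $r'$ is chosen. Both cases use at most $kr$ calls per part. For $r=1$, one call per part with sparsity constant $k$ is enough.
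\end{proof}

\end{document}
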